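# Tame Neural Networks: Exponentially Hard Polynomials and In-Context Regression via o-minimal Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many neurons a network of fixed depth needs in order to approximate a polynomial arbitrarily well. For every $k$, we give an explicit polynomial in $n$ variables that is a limit of networks with $k+1$ hidden layers and width $n$, but not of networks with $k$ hidden layers and width $\exp(n^{\gamma})$, where $\gamma=\gamma(k)>0$. This answers a question of Rolnick and Tegmark. The lower bound allows arbitrary weights and any continuous activation function definable in an o-minimal structure. For the usual smooth activations and exponentially bounded weights, a superpolynomial gap appears at every superpolynomially small accuracy. We also prove that the level sets of the shallower networks cannot follow the graph of the polynomial, which gives lower bounds at constant error. As a consequence, softmax transformers with constant depth and exponentially bounded weights need size $\exp(n^{\Omega(1)})$ to improve noticeably on the zero predictor in a noiseless, ill-conditioned in-context linear regression task.

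## 1 Introduction

Polynomials are unusual targets for smooth neural networks: a fixed number of neurons approximates them to every accuracy, provided the weights may diverge [14, 17, 24]. The smallest such number measures the expressive power of an architecture without reference to an error tolerance. Rolnick and Tegmark [24] studied it for one hidden layer and posed the following problem at the end of their Section 5:

> Do polynomials in $n$ variables require superpolynomially many neurons at every constant depth?

They compare this with separating $\mathsf{TC}^0$ from $\mathsf{TC}^1$. Generic polynomials are expensive at all depths, so the question concerns polynomials that deeper networks approximate efficiently.

There are two difficulties. First, a neuron with unbounded weights can imitate a gate of arbitrarily high degree. Second, uniform convergence gives no control over Taylor coefficients. In fact, there is an analytic sigmoidal activation for which two hidden layers of width $O(n)$ approximate every continuous function on a cube [19]. Any answer must therefore use some tameness of the activation.

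### 1.1 Contributions

We answer the question with an **exponential lower bound**, for a polynomial that needs only width $n$ when one more layer is allowed (Corollary 2.7). The bound is quantitative (Theorem 2.6) and extends in two directions.

- It holds at **constant error**. On a thin neighborhood of the graph of our polynomial, the shallower networks do essentially no better than the zero predictor. Any superpolynomial bound on the density and the Lipschitz constant suffices for a superpolynomial gap (Corollary 3.2).
- It applies to **in-context linear regression** by transformers with softmax attention, feedforward layers and normalization (Theorem 4.2). No complexity-theoretic assumption is needed.

Our starting point is the work of Kranz, Gallon, Dereich and Jentzen [14]. They find a property that networks inherit layer by layer and that nonlinear polynomials lack. They then use o-minimal finiteness to detect the difference on data, uniformly in the weights. Their property, linear growth, is lost in the limit. We use one that is closed under limits of Taylor polynomials:

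- A **weighted rank** of Taylor coefficients is small at every regular point of a network, and is large for our target.
- By **uniform finiteness**, the resulting discrepancy in the derivatives occurs on a number of arcs that is bounded independently of the weights. On each arc, the network is close to the target only on a short set.

Sections 2–4 state the results, and Section 5 concludes. The Appendix contains the proofs.

### 1.2 Related work

Classical separations compare one hidden layer with two [9], or bounded depth with growing depth [27]. Safran [25] proves an exponential hierarchy between adjacent depths for ReLU networks, with a better exponent than ours. His targets are piecewise linear, his distributions have exponential radius, and his proof uses the piecewise linearity of ReLU. For smooth activations, Ren, Wang and Lee [23] separate constant from logarithmic depth when spectral norms are at most a small power of $n$. Lower bounds for sigmoid networks on Boolean inputs appear in [15]. Vardi and Shamir [28] show that ReLU separations beyond depth four under polynomially bounded densities and supports would separate threshold circuits.

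Transformers can solve linear regression by Newton iteration, with depth logarithmic in the condition number [10]. The limitations in [7, 12, 20] concern, respectively, decoders of small dimension, linear attention, and consequences of unproved circuit lower bounds.

Our algebraic argument descends from the unbalanced rank method of Limaye, Srinivasan and Tavenas [16], which gives a quasi-polynomial hierarchy for arithmetic circuits. Diophantine choices of weights occur in [3], and set-multilinearization is avoided in [1]. To our recollection, a 2026 OpenAI preprint on homogeneous depth-five circuits also lets two groups of variables act as commuting operators on a graded space. We cite it from memory and claim no originality for that device. The exponential gap arises because a neuron costs us a factor polynomial in the degree, whereas set-multilinearization costs an exponential factor.

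We also borrow the $\mathfrak{sl}_2$ argument of [22], the determinant argument of [18], the use of Lagrange inversion at constant depth from [4], and the counting of activation patterns from [2].

### 1.3 Limitations and outlook

The exponent $\gamma$ decays exponentially in $k$, and the results require very large $n$. We therefore report no experiments. For unrestricted weights, our explicit error bound is exponentially small in a polynomial of the width.

The constant-error results use thin distributions or ill-conditioned prompts. They say nothing about well-conditioned Gaussian prompts or Boolean circuits. We do not study whether training finds the deeper network.

## 2 Hard polynomial target functions

**Definition 2.1 (Networks).** A *network* with $k$ hidden layers and width at most $s$ is a map
$$W_{k+1}\circ\sigma_k\circ W_k\circ\dots\circ\sigma_1\circ W_1,$$
where the $W_l$ are affine and $\sigma_l$ applies a continuous function to each of at most $s$ coordinates. Its *weights* are all coefficients of the $W_l$, including biases. In a *$\psi$-network*, each of these functions is $\psi$ or the identity, so skip connections are allowed.

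**Definition 2.2 (Tame activations).** A continuous function $\psi\colon\mathbb R\to\mathbb R$ is

- *definable* if its graph belongs to an o-minimal structure on the real field [8];
- *Pfaffian* if it is the last of $C^1$ functions $f_1,\dots,f_r$ such that each $f_i'(t)$ is a polynomial in $t,f_1(t),\dots,f_i(t)$;
- *sectorial* if it is not affine and extends holomorphically to a region $|\operatorname{Im}z|<\kappa(1+|\operatorname{Re}z|)$, with $\kappa>0$, on which $|\psi(z)|=O(1+|z|)$.

Pfaffian functions are definable [29]. Sectoriality is a complex version of the sublinearity and analyticity conditions of [14].

**Example 2.3.** The logistic, tanh, softplus, swish, GELU and Mish functions have all three properties. For sectoriality, take $\kappa$ small. The logistic function, the Gaussian distribution function and $1-2/((1+e^z)^2+1)$ are then bounded and holomorphic on the region. The six examples arise from these by affine rescaling, integration or multiplication by $z$.

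**Definition 2.4 (The target).** For positive integers $k,q,n$, set
$$m=200k^2q,\qquad a_l=m^{2^{l-1}},\qquad b=\lfloor n^{1/(4k+6)}\rfloor .$$
Call $(k,q,n)$ *admissible* if $b\ge(2a_{k+2})^{16}$. This holds whenever $n\ge(2q)^{C}$, for a suitable $C=C(k)$. Let $p_0$ be a single variable, and define
$$p_l=\frac1{b^4}\sum_{r=1}^{b^4}z_r\,\big(p_{l-1}^{(r)}\big)^{a_l}.$$
Here the $p_{l-1}^{(r)}$ are copies of $p_{l-1}$ in disjoint variables, and the $z_r$ are new variables. Our target is $p=p_{k+1}$, and $d$ denotes its degree.

By induction, $p$ is homogeneous with $m\le d\le a_{k+2}$. Its defining formula, with powers written as products, contains at most $d\,b^{4k+4}\le n/b$ occurrences of variables. We add unused variables and regard $p$ as a function on $Q=[-1,1]^n$, where $|p|\le1$.

From now on, $(k,q,n)$ is admissible. In probabilities and expectations, $x$ is uniform on $Q$ and $u$ is independent and uniform on $[-1,1]$. The letter $C$ denotes sufficiently large constants depending only on the activation and the depth.

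**Theorem 2.5 (One more layer suffices).** *Let $\psi$ be sectorial and $0<\delta<1$. Some $\psi$-network with $k+1$ hidden layers, width at most $n$ and weights bounded by $(d/\delta)^{Cd^2}$ approximates $y-p(x)$ within $\delta$ on $Q\times[-2,2]$. It uses no identity neurons.*

*Proof.* See Appendix D. ∎

**Theorem 2.6 (Non-approximability).** *Assume one of the following:*

*(i) $\psi$ is definable, the weights are arbitrary, and $\varepsilon>0$ is sufficiently small in terms of $\psi,k,q,n$;*

*(ii) $\psi$ is Pfaffian, the weights are arbitrary, and $\varepsilon=\exp(-n^{Cq})$;*

*(iii) $\psi$ is sectorial, the weights are bounded by $\exp(n^q)$, and $\varepsilon=n^{-Cqd}$.*

*Then every $\psi$-network $\mathcal N$ on $\mathbb R^n$ with $k$ hidden layers and width at most $n^q$ satisfies*
$$\mathbb P\big(|\mathcal N(x)-p(x)|\le\varepsilon\big)\le n^{-q}.\tag{1}$$

*Proof.* See Appendix C. ∎

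This yields our main result.

**Corollary 2.7 (Exponentially hard polynomials).** *For every $k$, there is $\gamma>0$ such that, for all large $n$, an explicit polynomial in $n$ variables of degree at most $n$ has the following properties.*

*(i) For every sectorial $\psi$, it is a uniform limit on $Q$ of $\psi$-networks with $k+1$ hidden layers and width $n$.*

*(ii) For no definable $\psi$ is it a limit on $Q$, even in measure, of $\psi$-networks with $k$ hidden layers and width at most $\exp(n^\gamma)$.*

*Proof.* Take $q=\lfloor n^{1/C}/2\rfloor$, with $C$ as in Definition 2.4. Apply Theorem 2.5 at $y=0$ and Theorem 2.6(i). ∎

## 3 Lower bounds at constant error

Consider the polynomial $F(x,y)=(y-p(x))/\varepsilon$ under the uniform distribution on the slab $\{(x,y):x\in Q,\ |y-p(x)|\le\varepsilon\}$. Writing $y=p(x)+\varepsilon u$ gives $F=u$, so the zero predictor has squared error $1/3$.

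A network could predict $u$ on the slab without ever computing $p$. The next theorem excludes this too.

**Theorem 3.1 (No advantage near the graph).** *Under any of the assumptions of Theorem 2.6, every $\psi$-network $\mathcal N$ on $\mathbb R^{n+1}$ with $k$ hidden layers and width at most $n^q$ satisfies*
$$\mathbb E\big(\mathcal N(x,p(x)+\varepsilon u)-u\big)^2\ge\tfrac13-n^{-q}.\tag{2}$$

*Proof.* See Appendix C. ∎

**Corollary 3.2 (Every superpolynomial scale).** *Fix $k$, a sectorial $\psi$ and a function $\lambda(n)=n^{\omega(1)}$. There is $s(n)=n^{\omega(1)}$ such that, for all large $n$, some polynomial $F$ and distribution on $Q\times[-2,2]$ satisfy the following.*

*(i) On the support, $|F|\le1$. The Lipschitz constant of $F$ on the box and the density relative to the uniform distribution are at most $\lambda(n)$.*

*(ii) A $\psi$-network with $k+1$ hidden layers, width $n$ and weights bounded by $e^n$ approximates $F$ within $e^{-\sqrt n}$.*

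*(iii) Every $\psi$-network with $k$ hidden layers, width at most $s(n)$ and weights bounded by $e^{s(n)}$ has squared error at least $1/3-1/s(n)$.*

*For $\lambda(n)=e^n$, one can take $s(n)\ge\exp(n^\gamma)$.*

*Proof.* Use assumption (iii) of Theorem 2.6 and $s=n^q$. Both quantities in (i) are at most $(d+1)/\varepsilon$, which is polynomial in $n$ for fixed $q$. Hence we may let $q\to\infty$ sufficiently slowly. Admissibility gives $q,d\le n^{1/160}$, so for $\lambda=e^n$ every admissible $q$ works. For (ii), apply Theorem 2.5 with $\delta=\varepsilon e^{-\sqrt n}$ and divide by $\varepsilon$. Part (iii) is Theorem 3.1. ∎

## 4 In-context linear regression

A *prompt* consists of the rows of an invertible matrix $X\in\mathbb R^{n\times n}$, their noiseless labels $X\xi$, and the query $e_n$. These form $n+1$ tokens and determine the correct answer $\xi_n$.

**Definition 4.1 (Transformers).** A *transformer* with $L$ layers, size $s$ and weight bound $B$ consists of an affine embedding with positional offsets, $L$ blocks, and an affine readout. Each block has:

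- multi-head softmax attention, masked or unmasked;
- a tokenwise network with one hidden layer and a fixed sectorial or ReLU activation;
- residual connections and optional layer normalization, with stabilizing constant at least $1/B$.

All internal dimensions and the number of heads are at most $s$. All weights are bounded by $B$, and arithmetic is exact.

**Theorem 4.2 (Hardness of in-context regression).** *For every $L$, there is $C$ with the following property. For integers $q\ge1$ and $n\ge(2q)^C$, there is a distribution of prompts such that $\|X\|,\|\xi\|\le3$, the condition number of $X$ is at most $n^{(2q)^C}$, and $\xi_n$ is uniform on $[-1,1]$. On this distribution, every transformer with $L$ layers, size $n^q$ and weight bound $\exp(n^q)$ has squared error at least $1/3-n^{-q}$.*

*Proof.* See Appendix E. ∎

Thus every fixed polynomial size fails at some polynomial condition number. Condition numbers up to $e^n$ force size $\exp(n^{\Omega(1)})$.

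## 5 Conclusion

At every fixed depth, there are polynomials whose approximation becomes exponentially cheaper when one layer is added. The obstruction lies in the Taylor coefficients, and o-minimality makes it visible in the loss even when the weights diverge. Since it also applies to level sets, it gives constant-error lower bounds for feedforward networks and for in-context regression.

# Appendix

## A A weighted rank of Taylor coefficients

### Idea of proof

We assign positive charge to some variables and negative charge to the others. A product has small weighted rank unless its factors are nearly neutral. The positive charge is chosen so that nearly neutral monomials occur only at widely separated scales of degree. A layer of moderate width can advance by only one scale, while $p$ has advanced by $k+1$.

### Charges and ranks

Call the variables in copies of $p_0$ *leaves*, and all other variables *multipliers*. A polynomial has *bidegree* $(i,j)$ if it is homogeneous of degree $i$ in the leaves and of degree $j$ in the multipliers. Write $g_{ij}$ for the corresponding component of a polynomial $g$. Set
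$$A_l=a_1\cdots a_l,\qquad w_l=\sum_{r>l}\frac{A_l}{A_r},\qquad T_l=\frac{mA_l}{4},\qquad \omega(i,j)=iw_0-j,$$
with $A_0=1$. We call $\omega$ the *charge* of a bidegree, or of a polynomial of that bidegree. We have
$$a_{l+1}=mA_l,\qquad a_lw_{l-1}=1+w_l,\qquad 1/a_{l+1}\le w_l\le2/a_{l+1}.$$
Consequently $\omega(p_l)=w_l$, and $p$ has bidegree $(I,J)$ with $I=A_{k+1}$ and $I+J=d$.

**Lemma A.1.** *For integers $i,j$ with $0\le i\le T_l$, we have $|\omega(i,j)|\ge i/A_{l+1}$.*

*Proof.* Since $A_lw_0-w_l\in\mathbb Z$, we have $A_l\,\omega(i,j)\in iw_l+\mathbb Z$. As $0\le iw_l\le1/2$, its absolute value is at least $iw_l\ge i/a_{l+1}$. ∎

Let $\mathcal M=\mathbb R[x_1,\dots,x_n]/(x_1^{b^4},\dots,x_n^{b^4})$, with components $\mathcal M_\sigma$ of bidegree $\sigma$. Let $\pi(\sigma)$ be proportional to $b^{-\omega(\sigma)}$, normalized by $\sum_\sigma\pi(\sigma)\dim\mathcal M_\sigma=1$. Thus $\pi$ defines a probability distribution on every bihomogeneous basis. A bihomogeneous polynomial $f$ acts on $\mathcal M$ by multiplication, and we put
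$$\operatorname{rk}(f)=\sum_\sigma\pi(\sigma)\operatorname{rank}(f|_{\mathcal M_\sigma}),\qquad \rho(f)=b^{-\omega(f)/2}\operatorname{rk}(f).$$

**Lemma A.2.** *Let $f,g$ be bihomogeneous.*

*(i) On each bidegree, $\rho$ is subadditive, lower semicontinuous and invariant under nonzero scaling.*

*(ii) $\rho(fg)\le\rho(f)\,b^{-|\omega(g)|/2}$. In particular, $\rho(g)\le b^{-|\omega(g)|/2}$.*

*(iii) If $f,g$ use disjoint variables, then $\operatorname{rk}(fg)=\operatorname{rk}(f)\operatorname{rk}(g)$. Unused variables do not affect $\operatorname{rk}$.*

*(iv) If $\omega(f)\ge0$, then $1-\operatorname{rk}(f^a)\le a\,b^{a\omega(f)}(1-\operatorname{rk}(f))$.*

*Proof.* Part (i) follows from the same properties of matrix rank.

For (ii), applying $f$ first gives $\operatorname{rk}(fg)\le\operatorname{rk}(f)$. If $g$ has bidegree $\tau$, applying $g$ first gives $\operatorname{rank}(fg|_{\mathcal M_\sigma})\le\operatorname{rank}(f|_{\mathcal M_{\sigma+\tau}})$. Since $\pi(\sigma)=b^{\omega(g)}\pi(\sigma+\tau)$, also $\operatorname{rk}(fg)\le b^{\omega(g)}\operatorname{rk}(f)$. The smaller bound gives the claim, and $\rho(1)=1$.

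For (iii), the space and the operators are tensor products over the two sets of variables. Both ranks and masses multiply.

For (iv), let $f$ have bidegree $\tau$. Multiply
$$\dim\ker(f^a|_{\mathcal M_\sigma})\le\sum_{r=0}^{a-1}\dim\ker(f|_{\mathcal M_{\sigma+r\tau}})$$
by $\pi(\sigma)$ and sum over $\sigma$. ∎

**Lemma A.3.** *Let $g$ be bihomogeneous with charge $w\in(0,1]$, and let $f$ be the sum of $\nu$ copies of $g$ in disjoint variables. Then*
$$1-\operatorname{rk}(f)\le\exp(-\nu w^2\operatorname{rk}(g)/3).$$

*Proof.* Multiplication by $g$ is graded and nilpotent. The space belonging to its variables therefore has a basis of Jordan chains $v,gv,\dots,g^{\ell-1}v$ of bihomogeneous vectors. Give $g^rv$ the height $h=2r-\ell+1$, and draw a basis vector according to $\pi$.

Within a chain, the probabilities are proportional to $e^{-th}$, where $t=\frac12w\ln b\ge w$. The heights are symmetric, and their mean square under the uniform distribution is $(\ell^2-1)/3$. For $\ell\ge2$, it follows that
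$$\mathbb E[e^{th}\mid\text{chain}]=\Big(\frac1\ell\sum_h\cosh(th)\Big)^{-1}\le\frac1{1+t^2/2}\le1-\frac{w^2}3 .$$
For $\ell=1$, the conditional expectation is $1$. Chains with $\ell\ge2$ have total mass at least $\operatorname{rk}(g)$, so $\mathbb Ee^{th}\le1-w^2\operatorname{rk}(g)/3$.

Each chain is an irreducible representation of $\mathfrak{sl}_2$, with raising operator $g$ and weights $h$. On the $\nu$-fold tensor product, the raising operator is $f$. In a finite-dimensional representation, the raising operator is injective on the sum of the negative weight spaces. This subspace is spanned by the basis tensors of negative total height. For independent heights $h_1,\dots,h_\nu$, we obtain
$$1-\operatorname{rk}(f)\le\mathbb P(h_1+\dots+h_\nu\ge0)\le(\mathbb Ee^{th})^\nu.\qquad∎$$

Write $\|f\|_1$ for the sum of the absolute values of the coefficients of $f$. With $R=b^{4J}\le n^d$, the polynomial $P=Rp$ arises by omitting the factors $b^{-4}$ in Definition 2.4. It has integer coefficients, and $\|P\|_1=R$.

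**Lemma A.4.** *If $f$ has bidegree $(I,J)$ and $\|f-p\|_1<n^{-2d}$, then $\rho(f)\ge b^{-1/8}/4$.*

*Proof.* We first show that $1-\operatorname{rk}(p_l)\le b^{-4}$ for $l\le k+1$. For a leaf, the kernel is spanned by the least likely of $b^4$ basis vectors. This proves the case $l=0$.

A multiplier $z$ has
$$\operatorname{rk}(z)=\frac{b^{b^4-1}-1}{b^{b^4}-1}\ge\frac1{2b}.$$
By induction and Lemma A.2(iv), $1-\operatorname{rk}(p_{l-1}^{a_l})\le a_lb^2b^{-4}\le1/2$. Hence $\operatorname{rk}(zp_{l-1}^{a_l})\ge1/(4b)$. Since $w_l\ge1/b$, Lemma A.3 gives $1-\operatorname{rk}(p_l)\le e^{-b/12}\le b^{-4}$. As $w_{k+1}\le1/4$, we conclude that $\rho(p)\ge b^{-1/8}/2$.

In the monomial basis, multiplication by a monomial has operator norm at most one. Each block $P|_{\mathcal M_\sigma}$ is thus an integer matrix of norm at most $R$, at distance less than $1/R$ from the block of $Rf$. Let their ranks be $r$ and $r'$.

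Suppose that $r'<r/2$. Then at least $r-r'$ of the nonzero singular values of the first block are below $1/R$. The product of all its nonzero singular values is therefore below $R^{2r'-r}\le1$. But its square is the sum of the squared $r\times r$ minors, a positive integer. So $r'\ge r/2$ in every block, and $\rho(f)\ge\rho(p)/2$. ∎

For an arbitrary polynomial $g$, define the subadditive quantity
$$E_l(g)=\max\{\rho(g_{ij}):i>T_l,\ i+j\le d\},\qquad 0\le l\le k.$$

**Lemma A.5.** *For every univariate polynomial $\Psi$ and all $i+j\le d$,*
$$\rho\big(\Psi(g)_{ij}\big)\le(d+1)^3\big(E_l(g)+b^{-i/(2A_{l+1})}\big).$$

*Proof.* By recentering and truncating, assume that $g(0)=0$ and that $g,\Psi$ have degree at most $d$. Write $g=g_*+g_++g_-$. Here $g_*$ collects the components of leaf degree above $T_l$. The remaining components belong to $g_+$ or $g_-$ according to whether their charge is nonnegative or negative.

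The polynomial $\Psi(g)-\Psi(g_++g_-)$ is divisible by $g_*$. Its $(i,j)$ component is a sum of at most $(d+1)^2$ bihomogeneous multiples of components of $g_*$. By Lemma A.2(ii), each has $\rho\le E_l(g)$.

Next, write $\Psi(g_++g_-)=\sum_{r=0}^d g_+^r\,\Psi_r(g_-)$ with univariate polynomials $\Psi_r$. Its $(i,j)$ component is a sum of at most $(d+1)^3$ products
$$(g_+^r)_{i'j'}\cdot\Psi_r(g_-)_{i-i',\,j-j'}.$$
Charge and leaf degree are additive under multiplication. By Lemma A.1, in a nonzero product the first factor has charge at least $i'/A_{l+1}$, and the second has charge at most $-(i-i')/A_{l+1}$. Lemma A.2(ii) bounds $\rho$ of the product by $b^{-i/(2A_{l+1})}$. ∎

Suppose that each activation of a network is $C^d$ outside a specified finite set of *breakpoints*. Call an input *regular* if no preactivation equals a breakpoint of its neuron. The regular inputs form an open set.

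**Proposition A.6.** *Let $G$ be such a network on $\mathbb R^n\times\mathbb R$, with $k$ hidden layers and width at most $2n^q$. Let $(x_0,y_0)$ be regular with $\partial_yG(x_0,y_0)\ne0$, and let $y=\varphi(x)$ describe the level set through this point. Then the degree-$d$ Taylor form $H$ of $\varphi-p$ at $x_0$ satisfies $\|H\|_1\ge n^{-2d}$.*

*Proof.* All Taylor polynomials have order $d$ and are written in the displacement from the base point.

*Step 1: the network.* Fix $y$ near $y_0$, and put $s=2n^q$. Let $\eta_l$ be the supremum of $E_l$ over the Taylor polynomials in $x$ of affine combinations of the outputs of layer $l$. Layer $0$ is the input, so $\eta_0=0$. Lemma A.5 and $T_{l+1}=mA_{l+1}/4$ give
$$\eta_{l+1}\le s(d+1)^3(\eta_l+b^{-m/8}).$$
Since $n\le b^{20k}$ and $4(d+1)^3\le b$, it follows that
$$\eta_k\le(2s(d+1)^3)^kb^{-m/8}\le b^{21k^2q-25k^2q}\le1/b.\tag{3}$$

*Step 2: derivatives in $y$.* Write the Taylor polynomial of $(G-G(x_0,y_0))/\partial_yG(x_0,y_0)$ as $y-U(x,y)$, where $U=\sum_{r=0}^dU_r(x)y^r$. Then $U(0,0)=\partial_yU(0,0)=0$.

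Each nonconstant component of $U_r$ is a multiple of the $r$-th derivative in $y$ of a Taylor component of $G(\cdot,y)$. By finite differences, it is a limit of linear combinations of $r+1$ such components. By (3) and Lemma A.2(i), $E_k(U_r)\le(d+1)/b$. Therefore $E_k(U(\cdot,t))\le(d+1)^2/b$ for every real $t$.

*Step 3: inversion.* Up to degree $d$, the Taylor expansion of $\varphi-y_0$ is the formal solution of $y=U(x,y)$ without constant term. By the Lagrange formula [26], this solution is
$$\sum_{r\ge1}\frac1r\,[y^{r-1}]\,U(x,y)^r .$$
Give each $x$-variable weight two and $y$ weight one. Every monomial of $U$ has weight at least two, so only $r<2d$ contributes to $x$-degrees at most $d$. For these $r$, we extract the coefficient by interpolation at $y=0,1,\dots,2d^2$. Up to degree $d$, the solution thus equals $\sum_{t=0}^{2d^2}\Psi_t(U(x,t))$ for univariate polynomials $\Psi_t$.

Lemma A.5, with $l=k$ and $I=A_{k+1}$, now gives
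$$\rho(\varphi_{IJ})\le2(d+1)^5\Big(\frac{(d+1)^2}b+b^{-1/2}\Big)\le4(d+1)^5b^{-1/2}<\frac{b^{-1/8}}4,$$
because $b\ge(2d)^{16}$ and $d>8$. By Lemma A.4, $\|\varphi_{IJ}-p\|_1\ge n^{-2d}$. Since $p$ is homogeneous of degree $d$, we have $H_{IJ}=\varphi_{IJ}-p$. ∎

## B Level sets and uniform finiteness

### Idea of proof

By Proposition A.6, a regular level set bends away from the graph of $p$ at order $d$. We restrict to a random vertical plane, count the arcs on which this happens, and apply a sublevel estimate to each arc.

### Oscillation across the slab

For continuous $G\colon\mathbb R^{n+1}\to\mathbb R$, define
$$\Omega_\varepsilon(G)=\mathbb E\,\operatorname{Leb}\big([-1,1]\cap\{G(x,y):|y-p(x)|\le\varepsilon\}\big).$$
This is the mean oscillation across the slab of $\bar G=\max(-1,\min(1,G))$. It is $2$-Lipschitz in the uniform norm on the slab.

**Lemma B.1.** *Inequality (1) follows from $\Omega_\varepsilon((y-\mathcal N(x))/\varepsilon)\le n^{-q}$. Inequality (2) follows from $\Omega_\varepsilon(\mathcal N)\le n^{-q}$.*

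*Proof.* If $|\mathcal N(x)-p(x)|\le\varepsilon$, then $(y-\mathcal N(x))/\varepsilon$ ranges over an interval of length two containing zero. Its intersection with $[-1,1]$ has length at least one. This proves the first claim.

For the second, clipping reduces the error, and $\mathbb E(\bar{\mathcal N}-u)^2\ge\frac13-2\mathbb E[u\bar{\mathcal N}]$. For fixed $x$, subtract the midpoint of the range of $\bar{\mathcal N}$. Since $\mathbb Eu=0$ and $\mathbb E|u|=1/2$, this gives $|\mathbb E[u\bar{\mathcal N}]|\le\Omega_\varepsilon(\mathcal N)/4$. ∎

The next estimate is classical; see [6].

**Lemma B.2.** *If $h$ is $C^d$ on an interval and $|h^{(d)}|\ge d!\,\eta>0$, then $\operatorname{Leb}\{|h|\le\varepsilon\}\le2e(\varepsilon/\eta)^{1/d}$.*

*Proof.* If the measure exceeds $\mu>0$, the set contains points $t_0<\dots<t_d$ with gaps at least $\mu/d$. The mean value theorem for divided differences gives
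$$\eta\le|h[t_0,\dots,t_d]|\le\varepsilon(d/\mu)^d\sum_{i=0}^d\frac1{i!(d-i)!}\le\varepsilon(2e/\mu)^d.\qquad∎$$

For a network $g(t,y)$ with two inputs, $\alpha\in\mathbb R$ and $\beta\ge0$, let $Z(g,\alpha,\beta)$ be the set of regular points at which
$$g=0,\qquad g_y\ne0,\qquad|\varphi^{(d)}(t)-\alpha|>\beta .$$
Here $\varphi$ is the local implicit function through the point. This set is a one-dimensional manifold, and projection to $t$ is a local homeomorphism. Each connected component is therefore the graph of a $C^d$ function on an open interval.

**Proposition B.3.** *Let $G$ be as in Proposition A.6, with activations definable in one o-minimal structure. Suppose that $Z(g,\alpha,\beta)$ has at most $K$ components for all $\alpha,\beta$ and all two-input networks $g$ with the same hidden neurons as $G$ and arbitrary weights. Then*
$$\Omega_\varepsilon(G)\le n^7K\varepsilon^{1/d}.$$

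*Proof. Step 1: regular values.* A function has only countably many level sets of positive measure. By perturbing the biases layer by layer and using continuity of $\Omega_\varepsilon$, we may assume that almost every input is regular. For almost every $x$, the irregular values of $y$ then form a definable null set, which is finite.

Let $Y_c$ be the set of $x\in Q$ for which some regular $(x,y)$ satisfies $|y-p(x)|\le\varepsilon$, $G=c$ and $\partial_yG\ne0$. This set and those below are definable, hence measurable. Sard's theorem in $y$ and Fubini's theorem give
$$\Omega_\varepsilon(G)\le\int_{-1}^1\mathbb P(Y_c)\,dc.\tag{4}$$

*Step 2: directions.* Take such a point $(x,y)$, and let $H$ be given by Proposition A.6. Some coefficient of $H$ has absolute value at least $n^{-3d}$. The identity
$$\partial_{i_1}\cdots\partial_{i_d}H=\sum_{S\subseteq\{1,\dots,d\}}(-1)^{d-|S|}H\Big(\sum_{r\in S}e_{i_r}\Big)$$
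then implies $\sup_Q|H|\ge n^{-3d}(2d)^{-d}$.

The Remez inequality of [5] states that, for measurable $S\subseteq Q$ of positive measure,
$$\sup_Q|H|\le\big(4n\operatorname{Leb}(Q)/\operatorname{Leb}(S)\big)^d\sup_S|H|.$$
As $n>16d$, it follows that $|H(v)|>n^{-5d}$ for at least half of all $v\in Q$.

Define $Y_{c,v}$ like $Y_c$, with the additional requirement $|H(v)|>n^{-5d}$. We have shown that $\mathbb P(Y_c)\le2\sup_{v\in Q}\mathbb P(Y_{c,v})$.

*Step 3: lines.* Fix $v\in Q\setminus\{0\}$ and a line $x_0+tv$. Put $g(t,y)=G(x_0+tv,y)-c$. If $x_0+tv\in Y_{c,v}$, then some point
$$(t,y)\in Z\big(g,\ d!\,p(v),\ d!\,n^{-5d}\big)$$
satisfies $|y-p(x_0+tv)|\le\varepsilon$. Apply Lemma B.2 to $\varphi(t)-p(x_0+tv)$ on each component. These values of $t$ have total measure at most $2eKn^5\varepsilon^{1/d}$.

Lines in direction $v$ enter $Q$ through at most $n$ facets, each of area $2^{n-1}$. On a facet, the map $(x_0,t)\mapsto x_0+tv$ has Jacobian at most one in absolute value. Hence $\mathbb P(Y_{c,v})\le eKn^6\varepsilon^{1/d}$. Now use Step 2, (4) and $4e\le n$. ∎

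A *spline network of order $D\ge2$* has continuous piecewise polynomial activations, each with at most $D$ breakpoints and degree at most $D$.

**Lemma B.4.** *For $k$ hidden layers and width at most $s$, one can take*

*(i) some finite $K=K(\psi,k,s,d)$ for $\psi$-networks with $\psi$ definable;*

*(ii) $K=\exp(Cs^2d)$ for $\psi$-networks with $\psi$ Pfaffian;*

*(iii) $K=(sdD)^C$ for spline networks of order $D$.*

*Proof.* (i) A definable function is $C^d$ outside a finite set. For each of the finitely many arrangements of neurons, the sets $Z$ form a definable family parametrized by the weights, $\alpha$ and $\beta$. The number of connected components in a definable family is bounded [8, Chapters 3 and 7].

For (ii) and (iii), put $\mathcal D=g_y\partial_t-g_t\partial_y$. Implicit differentiation gives $\varphi^{(r)}=V_r/g_y^{2r-1}$, where
$$V_1=-g_t,\qquad V_{r+1}=g_y\,\mathcal DV_r-(2r-1)V_r\,\mathcal Dg_y .$$
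Thus $Z$ consists of the regular points with $g=0$ and $\Theta>0$, where
$$\Theta=g_y^2\big((V_d-\alpha g_y^{2d-1})^2-\beta^2g_y^{4d-2}\big).$$
Each term of $\Theta$ is a product of $O(d)$ derivatives of $g$ of total order $O(d)$.

(ii) Compose the Pfaffian chain of $\psi$ with all preactivations, in the order of the layers. This gives a chain of length $r\le Cs$ and degree at most $C$. There are no breakpoints, and $Z$ is the projection of
$$\{(t,y,z):g^2+(z^2\Theta-1)^2=0\}.$$
The equation and the chain have degree at most $\Delta=Cd$. By Khovanskii's bound [11, Section 3], such a zero set in $\mathbb R^3$ has at most $2^{r^2}(10\Delta)^{r+3}$ components.

(iii) For $r$ polynomials of degree at most $\Delta$ on $\mathbb R^2$, the sets on which they have prescribed signs have $O((r\Delta)^2)$ components in total [21]. The *pattern* of a regular point records the piece used by each neuron. Given the pattern of the earlier layers, that of the next layer is determined by the signs of at most $sD$ polynomials of degree at most $D^{k-1}$. There are therefore at most $(CsD^k)^{2k}$ patterns.

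For each pattern, the corresponding part of $Z$ is given by one sign condition on at most $2ks+2$ polynomials of degree $O(dD^k)$. A second application of [21] finishes the proof. ∎

## C Proof of Theorems 2.6 and 3.1

### Idea of proof

Cases (i) and (ii) follow directly from Appendix B. In case (iii), we first replace the activations by splines of logarithmic order. Uniform approximation suffices, because Proposition B.3 applies to the spline network itself.

### Spline approximation

Call a map *$(C_1,l,s)$-approximable at scale $B\ge2$* if the following holds for every $M\ge B$, in the maximum norm on the cube of radius $M$:

- the map is bounded by $M^{C_1}$ and is $M^{C_1}$-Lipschitz;
- it is within $1/M$ of a spline network with $l$ hidden layers, width at most $s$ and order at most $C_1\log M$.

**Lemma C.1.** *Approximability at scale $B$ is preserved under composition. The numbers of hidden layers add, the width is the larger of the two, and the new constant depends only on the old constants. A $\psi$-network with sectorial $\psi$, $k$ hidden layers and width $s$ is $(C,k,s)$-approximable at any scale bounding its dimensions and weights.*

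*Proof.* Let the inner and outer maps have constants $C_1,C_2\ge1$. Approximate the outer map at $M_1=M^{C_1+1}$ and the inner map at $M_2=M_1^{C_2+1}$. The intermediate values stay in the cube of radius $M_1$. The total error is at most $M_1^{C_2}/M_2+1/M_1\le1/M$. The size and Lipschitz bounds compose in the same way.

Affine maps with dimensions and coefficients at most $B$ are $(4,0,0)$-approximable. It remains to treat $\psi$, which is Lipschitz by Cauchy's estimate.

Split $[-M,M]$ into $O(\log M)$ intervals whose length near $t$ is a small multiple of $1+|t|$. For each interval, $\psi$ is holomorphic and $O(M)$ on the concentric disc whose radius is the length of the interval. Its Taylor polynomial of degree $O(\log M)$ has error at most $1/(2M)$ on the interval. Adding an affine function restores the endpoint values and at most doubles the error. These pieces form a continuous spline, which we extend by constants. ∎

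**Lemma C.2.** *Let $\mathcal N$ be $(C_1,k,n^q)$-approximable at scale $B=\exp(2n^q)$. If $C$ is large enough in terms of $C_1$ and $k$, then $\mathcal N$ satisfies (1) or (2), according to its input dimension, with $\varepsilon=n^{-Cqd}$.*

*Proof.* Let $G$ be the corresponding function in Lemma B.1, and approximate $\mathcal N$ at $M=B/\varepsilon$. Then $G$ is within $1/B$ on the slab of a spline network with $k$ hidden layers and width at most $n^q+1$. Its order satisfies
$$D\le C_1(2n^q+Cqd\log n)\le3C_1Cn^{2q}.$$
Proposition B.3 and Lemma B.4(iii) give, for some $C_2=C_2(k)$,
$$\Omega_\varepsilon(G)\le2/B+n^7(6C_1Cn^{4q})^{C_2}\,n^{-Cq}.$$
For large $C$, this is at most $n^{-q}$. ∎

*Proof of Theorems 2.6 and 3.1.* Both functions in Lemma B.1 are $\psi$-networks with $k$ hidden layers and width at most $2n^q$, since identity neurons can carry $y$. By Proposition B.3, it suffices to have $n^7K\varepsilon^{1/d}\le n^{-q}$.

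In case (i), $K$ is finite and independent of the weights, so this holds for all small $\varepsilon$. In case (ii), $\log K=O(n^{3q})$, so it holds for $\varepsilon=\exp(-n^{Cq})$. Case (iii) follows from Lemmas C.1 and C.2. ∎

## D Proof of Theorem 2.5

### Idea of proof

As in [14, 17], finite differences of $\psi$ produce monomials. One hidden layer therefore performs one step of the recursion for $p$. We track the constants to bound the weights.

*Proof.* Cauchy's estimate gives $|\psi^{(r)}(t)|\le(Cr)^r(1+|t|)^{1-r}$ for $r\ge1$. Kolmogorov's inequality on $\mathbb R$ [13] states that
$$\|f'\|_\infty\le\tfrac\pi2\|f\|_\infty^{1-1/j}\|f^{(j)}\|_\infty^{1/j}.$$
Applied to the nonconstant function $f=\psi'$, it gives $\|\psi^{(r)}\|_\infty\ge C^{-r}$. After enlarging $C$, the two estimates provide points $t_r$ with $|t_r|\le(Cr)^r$ and $|\psi^{(r)}(t_r)|\ge C^{-r}$.

For $a\ge0$ and $r=a+1\le d$, the fundamental theorem of calculus gives
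$$\sum_{i=0}^1\sum_{j=0}^a(-1)^{r-i-j}\binom aj\psi\big(t_r+\tau(iz+jv)\big)
=\tau^rzv^a\int_{[0,1]^r}\psi^{(r)}\Big(t_r+\tau\Big(\theta_0z+v\sum_{j=1}^a\theta_j\Big)\Big)d\theta .$$
Divide by $\tau^r\psi^{(r)}(t_r)$. We see that at most $2d$ neurons approximate $zv^a$ on $[-3,3]^2$ within $\Lambda\tau$, where $\Lambda=d^{Cd}$. The case $a=0$ carries a value through a layer.

In layer $l$, evaluate all copies of $p_l$, and carry $y$ and the multipliers that are still needed. This takes at most $2d(n/b+1)\le n$ neurons. The exact map of each layer is $\Lambda$-Lipschitz in the maximum norm on the cube of radius three, and all exact values lie in $[-2,2]$.

Choose $\tau=\delta/(2(k+1)\Lambda^{k+1})$. By induction, the error after layer $l$ is at most $l\Lambda^l\tau\le\delta/2$. Hence $y-p(x)$ is approximated within $\delta$. After merging consecutive affine maps, all weights are bounded by $\max\{(2C/\tau)^d,(Cd)^d\}$, which has the claimed form. ∎

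## E Proof of Theorem 4.2

### Idea of proof

A transformer is close to a spline network with $O(L)$ hidden layers. We encode the formula for $p$ in a linear system whose last unknown is $u$.

**Lemma E.1.** *There is an absolute integer $c$ such that every transformer with $L$ layers, $n+1$ tokens, size $s\ge n$ and weight bound $B\ge s$ is $(C,cL,s^c)$-approximable at scale $B^c$.*

*Proof.* Express products through squares. Write the normalizing factor with stabilizer $\eta$ as $\eta^{-1/2}(1+\mathrm{var}/\eta)^{-1/2}$. Each block is then a composition of a bounded number of maps of dimension $s^{O(1)}$. Each of these is affine with coefficients $B^{O(1)}$, or consists of parallel copies of the identity, the activation, $t^2$, $\max(1,t)^{-1/2}$ and softmax.

The identity, ReLU and $t^2$ are splines. The functions $\max(1,t)^{-1/2}$ and $r(t)=1/\max(1,t)$ are approximable by the Taylor construction of Lemma C.1, using geometrically growing intervals on $[1,M]$.

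Softmax is bounded and $2$-Lipschitz in the maximum norm. Its $j$-th coordinate is $r(\sum_i e^{v_i-v_j})$, where the sum runs over at most $M$ unmasked indices. Clip each exponent to $[-4\ln M,4\ln M]$. If some exponent exceeds this range, both results lie in $[0,M^{-4}]$. Otherwise the sum, and hence the result, changes by at most $M^{-3}$.

Taylor expansion on unit intervals approximates the clipped exponential within $M^{-4}$ by a spline of order $O(\log M)$. Approximating $r$ within $M^{-3}$ on $[-M^6,M^6]$ gives total error at most $3M^{-3}\le1/M$, with two hidden layers. Lemma C.1 completes the proof. ∎

*Proof of Theorem 4.2.* Let $p$ belong to the triple $(cL,cq,n)$, which is admissible for large $C$. Let $\varepsilon$ be given by Lemma C.2, for the approximability constant of a transformer composed with an affine map whose coefficients are bounded by one.

In the formula for $P=Rp$, replace each occurrence of a variable by a labeled edge. Replace sums by parallel composition and products by series composition. This gives an acyclic graph with at most $n/b$ edges. All paths from its source $1$ to its sink $2$ have length $d$, and the products of their labels sum to $P$.

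Let $Y(x)$ be its weighted adjacency matrix, divided by $2n$ and padded to size $n-1$. For $x\in Q$, we have $\|Y(x)\|\le1/2$ and
$$e_1^\top(\mathrm{Id}-Y(x))^{-1}e_2=\chi\,p(x),\qquad \chi=R(2n)^{-d}\in[(2n)^{-d},1].$$
Define
$$X=\begin{pmatrix}\mathrm{Id}-Y(x)&0\\ e_1^\top&\chi\varepsilon\end{pmatrix},\qquad
\xi=\begin{pmatrix}(\mathrm{Id}-Y(x))^{-1}e_2\\ u\end{pmatrix}.$$
Then $\|X\|,\|\xi\|\le3$ and $\|X^{-1}\|\le5/(\chi\varepsilon)$. Since $d$ is bounded by a polynomial in $q$ for fixed $L$, the condition number is at most $15(2n)^d/\varepsilon\le n^{(2q)^C}$.

With $y=p(x)+\varepsilon u$, the labels are $X\xi=(e_2,\chi y)$. The entire prompt is therefore an affine function of $(x,y)$ with coefficients bounded by one, and the correct answer is $u$. By Lemmas E.1 and C.1, the prediction is a $(C,cL,n^{cq})$-approximable function of $(x,y)$ at scale $\exp(2n^{cq})$. Lemma C.2 shows that its squared error is at least $1/3-n^{-cq}\ge1/3-n^{-q}$. ∎
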